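# For Tensor Recovery, the Rank Restricted Isometry Property Can Be Achieved Deterministically with $n^{o(d)}$ Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-rank matrices and tensors can be recovered from few linear measurements, but the usual constructions with robust guarantees are random. Ranjan and Vidyasagar showed that the Rank Restricted Isometry Property (RRIP) and the Robust Uniform Boundedness Property (RUBP) each imply the Rank Robust Null Space Property (RRNSP). They proposed this as a route to deterministic design.**

**In this paper we construct deterministic maps with the RRIP for tensors of every order $d$. For side length $n$ and fixed rank, they use $n^{d^\alpha+o(1)}$ measurements, where $\alpha=\log_2(3/2)<0.585$. The tensor has $n^d$ entries, and rank-one measurements cannot give even the RUBP with bounded constants below order $n^{d/2}$. We give a robust decoder whose cost is polynomial in the number of measurements. We also show that neither implication of Ranjan and Vidyasagar can be reversed, even after arbitrary linear processing of the measurements.**

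## I. Introduction

### A. Overview

A random measurement map is good with high probability, but no efficient test is known for the map actually drawn. The paper [1] therefore ends with the problem of designing such maps deterministically. For tensors, random maps need a number of measurements that grows slowly with the order $d$, while the ambient dimension grows exponentially. The basic question is whether a deterministic restricted isometry can have an exponent that is sublinear in $d$.

Theorem 1 shows that it can. At fixed rank, it uses about $n^{3.4}$ measurements for order 8 and $n^{11.4}$ for order 64. Theorem 2 recovers the tensor from these measurements without forming its $n^d$ entries. Theorem 3 shows that a restricted isometry cannot in general be obtained by preconditioning a map with the RRNSP.

### B. Problem Formulation

Let $X\in(\mathbb R^n)^{\otimes d}$, where $n\ge2$ and $d=2^\ell\ge2$. Other orders are covered by appending factors $e_1$, which less than doubles $d$.

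The Euclidean norm of $X$ is $\|X\|_F$. The spectral norm $\|X\|_S$ is the largest inner product of $X$ with a unit product tensor $u_1\otimes\cdots\otimes u_d$. Its dual is the nuclear norm $\|X\|_N$.

Repeated halving of $\{1,\dots,d\}$ gives a binary tree whose nodes are the dyadic intervals. The *unfolding* of $X$ at a node $v$ is the matrix with rows indexed by the modes in $v$ and columns indexed by the other modes. Let $\mathcal M(k)$ be the set of tensors whose unfoldings at all nodes have rank at most $k$.

This is the hierarchical Tucker format [2]. It contains all sums of $k$ product tensors and all tensor trains of rank at most $\sqrt k$. For $d=2$ it is the set of matrices of rank at most $k$.

We seek a linear map $\mathcal A:(\mathbb R^n)^{\otimes d}\to\mathbb R^m$ and a decoder $\Delta$ such that

$$\|\Delta(\mathcal A(X)+\eta)-X\|_F\le C\inf_{X_0\in\mathcal M(k)}\|X-X_0\|_N+D\|\eta\|_2 \tag{1}$$

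for all $X$ and $\eta$, with $C,D$ independent of $n$ and $k$. We call $\mathcal A$ **explicit** if a deterministic algorithm can construct it in factored form, and apply it to any product tensor, in time polynomial in $m$.

## II. Literature Review

Three sufficient conditions for recovery are compared in [1]. The first two extend directly to tensors.

*Definition 1:* $\mathcal A$ has the **RRIP** of rank $k$ with constant $\delta$ if

$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2,\quad\forall X\in\mathcal M(k).$$

For fixed $\delta$, Gaussian maps have this property with $O(nk)$ measurements for matrices [3], and with a number polynomial in $n,k,d$ for tensors [4].

*Definition 2:* $\mathcal A$ has the **RUBP** of order $k$ if there are $C_1,C_2>0$ with

$$C_1\|X\|_F\le\|\mathcal A(X)\|_1/m\le C_2\|X\|_F,\quad\forall X\in\mathcal M(k).$$

This property was introduced in [5] for rank-one measurements. Such measurements are expensive for tensors. Suppose that every row $A_i$ of $\mathcal A$ is a product tensor. Testing on $A_i$ gives $\|A_i\|_F\le mC_2$. Averaging over the standard basis gives $mC_1\le n^{-d/2}\sum_i\|A_i\|_F$. Hence

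$$m\ge(C_1/C_2)\,n^{d/2}. \tag{2}$$

*Definition 3:* Let $d=2$, and let $\bar\theta_k(X)$ be the sum of the $k$ largest singular values of $X$. Then $\mathcal A$ has the **RRNSP** of rank $k$ with constant $\rho<1$ if, for some $\tau$ and all $X$,

$$\bar\theta_k(X)\le\rho\,(\|X\|_N-\bar\theta_k(X))+\tau\|\mathcal A(X)\|_2 .$$

For sparse vectors, Cahill, Chen and Wang [6] showed that a kernel with the null space property need not be the kernel of a restricted isometry. Theorem 3 is a quantitative matrix version that also covers the RUBP.

The closest deterministic result for tensors is due to Forbes and Shpilka [7]. They identify sums of $k$ product tensors from $dnk^{O(\log d)}$ exact measurements. That count is smaller than ours, but their algebraic argument gives neither an isometry nor a bound such as (1). Foucart [8] raised the problem of deterministic restricted isometries for matrices. For sparse vectors, Kümmerle and Mixon [9] recently obtained explicit restricted isometries of order $m^{2/3-o(1)}$. We know of no earlier explicit tensor RRIP whose exponent is $o(d)$.

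Our proof draws on several earlier ideas. The matrix building block, Lemma 1, can be viewed as a counterpart of [9] with the same exponent. It uses the observation of Koh, Lee and Pham [10] that the large nontrivial Fourier coefficients of a certain finite cone are all negative. Random Pauli measurements were analyzed by Liu [11], and small-bias sets of Pauli matrices by Ambainis and Smith [12]. Merging modes along a tree appears in [7] and in the randomized sketches of [13]. The decoder combines singular value projection [14] with the idea of the hierarchical SVD [2].

## III. Our Contribution

### A. An explicit map with the RRIP

Put $\alpha:=\log_2(3/2)$. Our main result is the following.

***Theorem 1:*** *Let $k\ge1$, $\delta\in(0,1)$ and $L:=\log(nkd/\delta)$. There is an explicit map $\mathcal A:(\mathbb R^n)^{\otimes d}\to\mathbb R^m$ with the RRIP of rank $k$ and constant $\delta$, where*

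$$m\le\left(C\,n\,k^3d^8L^4\delta^{-4}\right)^{d^\alpha} \tag{3}$$

*and $C$ is an absolute constant.*

For fixed $k,d,\delta$, this is $n^{d^\alpha+o(1)}$, which is below the bound (2) once $d\ge8$. We first construct the map that merges two modes.

***Lemma 1:*** *Let $N=2^s\ge2$, $k\ge1$ and $\delta\in(0,1)$. There is an explicit map $\mathcal B:\mathbb R^{N\times N}\to\mathbb R^M$ with the RRIP of rank $k$ and constant $\delta$, where $M$ is a power of two and*

$$N^{3/2}\le M\le2^{12}(kN)^{3/2}s^2\delta^{-2}.$$

*Proof: Step 1 (the cone).* Choose a power of two $q$ with $2kN\le q^2<8kN$. On $\Omega:=\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$ define

$$Q(a,b,c):=ab+c^{q+1},\qquad\mathcal C:=\{x\in\Omega:Q(x)=0\}.$$

The form $\beta(x,\xi):=Q(x+\xi)+Q(x)+Q(\xi)$ is $\mathbb F_q$-bilinear and nondegenerate. Let $\chi(t):=(-1)^{\operatorname{Tr}t}$, where the trace is from $\mathbb F_q$ to $\mathbb F_2$.

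For $t\ne0$ we have $\sum_{a,b}\chi(tab)=q$. The map $c\mapsto c^{q+1}$ takes each nonzero value of $\mathbb F_q$ exactly $q+1$ times, so $\sum_c\chi(tc^{q+1})=-q$. Thus $\sum_x\chi(tQ(x))=-q^2$.

Now use $1_{\mathcal C}=q^{-1}\sum_t\chi(tQ)$ and the identity $tQ(x)+\beta(x,\xi)=tQ(x+\xi/t)+Q(\xi)/t$. They give

$$\Phi(\xi):=\sum_{x\in\mathcal C}\chi(\beta(x,\xi))=q^3\,1_{\xi=0}-q^2\,1_{\mathcal C}(\xi)+q. \tag{4}$$

In particular, $|\mathcal C|=q^3-q^2+q\ge3q^3/4$.

*Step 2 (the measurements).* Let $G:=\mathbb F_2^s\times\mathbb F_2^s$, with the form $[(a,b),(a',b')]:=a\cdot b'+a'\cdot b$. Define the real Pauli matrices by

$$W_{(a,b)}e_i:=(-1)^{b\cdot i}e_{i+a},\quad i\in\mathbb F_2^s.$$

The matrices $W_z/\sqrt N$ form an orthonormal basis of $\mathbb R^{N\times N}$, and $W_yW_zW_y^\top=(-1)^{[y,z]}W_z$. With $p_X(z):=\langle W_z,X\rangle_F^2/N$, it follows that

$$b_X(y):=\langle X,W_yXW_y^\top\rangle_F=\sum_z(-1)^{[y,z]}p_X(z). \tag{5}$$

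Since $N^2\le q^4$, we can fix an $\mathbb F_2$-linear injection $\iota:G\to\Omega$. Define its adjoint $\pi:\Omega\to G$ by $(-1)^{[y,\pi x]}=\chi(\beta(\iota y,x))$. The map $\pi$ is onto, so each fiber has $q^4/N^2$ elements.

By [15], for all $r$ and $\varepsilon\in(0,1)$ there is an explicit multiset in $\mathbb F_2^r$ on which every nontrivial character has mean at most $\varepsilon$ in absolute value. Its size is a power of two and is at most $(2r/\varepsilon)^2$. Let $S$ be this multiset in $G$, with $r=2s$ and $\varepsilon=\delta/3$. Set

$$\mathcal B(X):=\sqrt{\frac N{|\mathcal C||S|}}\;\big(\langle W_{\pi x+u},X\rangle_F\big)_{x\in\mathcal C,\,u\in S},$$

padded with zeros to length $M:=q^3|S|$. This $M$ satisfies the stated bounds.

*Step 3 (a nonnegative majorant).* Fourier inversion of (5) gives

$$\|\mathcal B(X)\|_2^2=\sum_y b_X(y)\,\frac{\Phi(\iota y)}{|\mathcal C|}\,\frac1{|S|}\sum_{u\in S}(-1)^{[y,u]}.$$

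The term $y=0$ equals $\|X\|_F^2$. Put $g(y):=q^{-1}1_{\mathcal C}(\iota y)+q^{-2}$. By (4),

$$\left|\|\mathcal B(X)\|_2^2-\|X\|_F^2\right|\le\frac{4\delta}9\sum_yg(y)|b_X(y)|. \tag{6}$$

Let $X=U\Sigma V^\top$ be a singular value decomposition with at most $k$ nonzero singular values. Then

$$b_X(y)=\sum_{i,j}\sigma_i\sigma_j\,(U^\top W_yU)_{ij}(V^\top W_yV)_{ij}.$$

Hence $|b_X|\le(b_P+b_{P'})/2$, where $P:=U\Sigma U^\top$ and $P':=V\Sigma V^\top$.

*Step 4 (using the sign).* Expand $1_{\mathcal C}$ in characters of $\Omega$, and drop the negative term in (4). This gives

$$\sum_yg(y)(-1)^{[y,z]}=\frac{N^2}{q^5}\sum_{\pi\xi=z}\Phi(\xi)+\frac{N^2}{q^2}1_{z=0}\le1+\frac{2N^2}{q^2}1_{z=0}.$$

The function $p_P$ is nonnegative and sums to $\|X\|_F^2$. Also $p_P(0)=\|X\|_N^2/N\le k\|X\|_F^2/N$. Therefore (5) yields

$$\sum_yg(y)b_P(y)\le\left(1+\frac{2kN}{q^2}\right)\|X\|_F^2\le2\|X\|_F^2.$$

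The same holds for $P'$. So the right side of (6) is at most $\frac89\delta\|X\|_F^2$. ∎

We now define $\mathcal A$. Pad each mode with zeros to a power of two $N_0\in[n,2n)$, and put $\delta':=\delta/(2d)$. For $0\le h<\ell$, Lemma 1 gives a map $\mathbb R^{N_h\times N_h}\to\mathbb R^{N_{h+1}}$ for rank $k$ and constant $\delta'$. Place a copy $\mathcal B_v$ of this map at every node $v$ of length $2^{h+1}$. The map $\mathcal A$ applies these $d-1$ maps, children before parents, and $m:=N_\ell$.

The intermediate tensors have *legs* indexed by a partition of $\{1,\dots,d\}$ into nodes. A node of length $2^h$ carries a leg of dimension $N_h$. Call such a tensor **admissible** if its unfolding has rank at most $k$ at every node that is a union of legs.

***Lemma 2:*** *Admissibility is preserved by applying a square matrix to one leg, and by applying $\mathcal B_v$ to the two legs at the children of $v$. The second operation multiplies the squared norm of an admissible tensor by a factor in $[1-\delta',1+\delta']$.*

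*Proof:* Every node that is a union of the resulting legs contains either all of the affected legs or none of them. Its unfolding is therefore multiplied by a matrix on one side, which cannot increase the rank.

Let $w,w'$ be the children of $v$, and fix the indices of all other legs. The resulting slice is a submatrix of the unfolding at $w$, so it has rank at most $k$. Apply Lemma 1 to each slice and add the squared norms. ∎

*Proof of Theorem 1:* Every $X\in\mathcal M(k)$ is admissible. The RRIP follows from Lemma 2, because $(1+\delta')^{d-1}\le1+\delta$ and $(1-\delta')^{d-1}\ge1-\delta$.

To count the measurements, first use $(\log_2N)^2\le5\sqrt N$. This gives $N_{h+1}\le cN_h^2$ with $c:=5\cdot2^{14}k^{3/2}d^2\delta^{-2}$. Hence $cN_h\le(cN_0)^{2^h}$, so $\log_2N_h=O(dL)$.

Substituting this into Lemma 1 gives $N_{h+1}\le\Lambda N_h^{3/2}$, where $1\le\Lambda=O(k^{3/2}d^4L^2\delta^{-2})$. Equivalently,

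$$\Lambda^2N_{h+1}\le(\Lambda^2N_h)^{3/2}.$$

Since $(3/2)^\ell=d^\alpha$, this proves (3). Finally, applying $\mathcal A$ to a product tensor takes $d-1\le m$ bilinear operations on vectors of length at most $m$. So $\mathcal A$ is explicit. ∎

***Corollary 1:*** *Fix $d$ and $k$, and let $n\to\infty$.*

1. *There is an explicit map with $n^{d^\alpha+o(1)}$ measurements that has the RUBP of order $k$, with $C_2/C_1$ below any fixed number greater than one.*
2. *There is an explicit nonzero tensor $T$ with $\|T\|_S\le n^{-(d-d^\alpha)/2+o(1)}\|T\|_F$.*

*Proof:* Indyk [16] gives an explicit linear embedding of $\ell_2^m$ into $\ell_1^{m^{1+o(1)}}$ with distortion $1+o(1)$. Composing it with $\mathcal A$ proves the first claim.

For the second, take $\delta=1/2$. Every row of $\mathcal A$ satisfies $\|A_i\|_S^2\le3/2$. Summing the RRIP over the standard basis gives $\sum_i\|A_i\|_F^2\ge n^d/2$. So the longest row $T$ satisfies $\|T\|_S^2\le3mn^{-d}\|T\|_F^2$. It can be found in time polynomial in $m$, because the Gram matrix $H$ of the rows changes from one level to the next by $H\mapsto\mathcal B_v(H\otimes H)\mathcal B_v^\top$. ∎

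No tensor has a ratio $\|T\|_S/\|T\|_F$ below $n^{-(d-1)/2}$, so this exponent is asymptotically optimal as $d$ grows. In comparison, bounding $\|T\|_S$ by the spectral norm of an unfolding can never give less than $n^{-d/4}$.

### B. Robust recovery at a cost polynomial in the number of measurements

***Theorem 2:*** *Let $\mathcal A$ be the map of Theorem 1 for rank $3k$ and $\delta=1/4$. For every $J\ge1$ there is a decoder $\Delta_J$ such that, for all $X$, $\eta$ and $X_0\in\mathcal M(k)$,*

$$\|\Delta_J(\mathcal A(X)+\eta)-X\|_F\le55\,d^4\left(\|X-X_0\|_N+\|\eta\|_2+2^{-J}\|X_0\|_F\right).$$

*The decoder does not need the noise level, and it returns its answer in factored form. It uses $Jm^{O(1)}$ arithmetic operations and singular value decompositions of size $m^{O(1)}$.*

*Proof:* First suppose that $X=X_0\in\mathcal M(k)$. Put $y:=\mathcal A(X)+\eta$ and $e:=\|\eta\|_2+2^{-J}\|X\|_F$. By Lemma 2, any sequence of merges changes the squared norm of an admissible tensor by a factor in $[3/4,5/4]$.

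*Step 1 (inverting one merge).* Suppose that $z=\mathcal B_v(Z)+\zeta$, where $Z$ has rank at most $k$. Start from $Z_0=0$, and let $Z_{j+1}$ be a best rank-$k$ approximation of $Z_j+\mathcal B_v^\top(z-\mathcal B_vZ_j)$. Write $D_j:=Z_j-Z$. Comparing $Z_{j+1}$ with the competitor $Z$ gives

$$\|D_{j+1}\|_F^2\le2\langle(I-\mathcal B_v^\top\mathcal B_v)D_j,D_{j+1}\rangle_F+2\langle\zeta,\mathcal B_vD_{j+1}\rangle.$$

Every matrix in the span of $D_j$ and $D_{j+1}$ has rank at most $3k$. The RRIP therefore gives $\|D_{j+1}\|_F\le\frac12\|D_j\|_F+\frac52\|\zeta\|_2$. Hence

$$\|Z_J-Z\|_F\le5\|\zeta\|_2+2^{-J}\|Z\|_F. \tag{7}$$

*Step 2 (one subspace per node).* Let $X^{[v]}$ be the result of applying to $X$ all merges except those at the strict ancestors of $v$. Its legs are $v$ and the siblings of the nodes on the path from $v$ to the root. Since $N_{h+1}\ge N_h^{3/2}$, it has at most $m^3$ entries.

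We compute estimates $E_v$ of $X^{[v]}$, starting with $y$ at the root. If $v$ has children $w,w'$, apply Step 1 to every fiber of $E_v$ along the leg $v$. The result is an estimate $E_w=E_{w'}$ of $X^{[w]}=X^{[w']}$. By (7) and the triangle inequality,

$$\|E_w-X^{[w]}\|_F\le5\|E_v-X^{[v]}\|_F+2^{1-J}\|X\|_F.$$

So all these errors are at most $5^\ell e$.

Let $P_w$ project onto the top $k$ left singular vectors of the unfolding of $E_w$ at $w$. Take $P_w=I$ if the leg has dimension at most $k$. The corresponding unfolding of $X^{[w]}$ has rank at most $k$, so the Eckart–Young theorem gives

$$\|(I-P_w)X^{[w]}\|_F\le2\|E_w-X^{[w]}\|_F\le2\cdot5^\ell e. \tag{8}$$

*Step 3 (assembly).* Let $R_v$ be the pseudoinverse of the restriction of $\mathcal B_v$ to the range of $P_w\otimes P_{w'}$. This range consists of matrices of rank at most $k$. So $R_v\mathcal B_v$ is the identity on it, and $\|R_v\|\le(1-\delta')^{-1/2}$. Any product of distinct maps $R_v$ therefore has norm less than 2.

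Number the internal nodes $1,\dots,d-1$, children before parents. The decoder returns $\hat X:=R_1\cdots R_{d-1}y$, stored through its factors and restricted to the unpadded coordinates. With $X^{(j)}:=\mathcal B_j\cdots\mathcal B_1X$, telescoping gives, before this restriction,

$$\hat X-X=R_1\cdots R_{d-1}\eta+\sum_{j=1}^{d-1}R_1\cdots R_{j-1}(R_j\mathcal B_j-I)X^{(j-1)}. \tag{9}$$

Let $w,w'$ be the children of node $j$. Apply to $X$ the merges in the subtree of $w$, and then $I-P_w$. The result is admissible, and both $(I-P_w)X^{(j-1)}$ and $(I-P_w)X^{[w]}$ arise from it by further merges. Their norms therefore agree within a factor of 2. The same holds for $w'$. By (8),

$$Y:=(I-P_w\otimes P_{w'})X^{(j-1)}\quad\text{satisfies}\quad\|Y\|_F\le8\cdot5^\ell e.$$

The slices of $Y$ on the legs $w,w'$ have rank at most $2k$. Hence

$$\|(R_j\mathcal B_j-I)X^{(j-1)}\|_F=\|(R_j\mathcal B_j-I)Y\|_F\le3\|Y\|_F.$$

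Since $5^\ell\le d^3$, equation (9) now gives

$$\|\hat X-X\|_F\le2\|\eta\|_2+48(d-1)5^\ell e\le48d^4e.$$

For general $X$, treat $\mathcal A(X-X_0)$ as additional noise. The RRIP on product tensors bounds its norm by $\sqrt{5/4}\,\|X-X_0\|_N$. Together with $\|X-X_0\|_F\le\|X-X_0\|_N$, this proves the theorem. ∎

### C. The RRNSP implies neither the RRIP nor the RUBP

The constant $\rho$ in Definition 3 depends only on the kernel. One might therefore hope to design a map with the RRNSP and then precondition it into an isometry. This fails even for matrices, and even with the optimal number of measurements.

***Theorem 3:*** *For each $\rho\in(0,1)$ there are $c,C>0$ such that the following holds whenever $n\ge Ck$. There is a map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$, with $m\le Cnk$, that has the RRNSP of rank $k$ with constant $\rho$. Yet if $T$ is any linear map, $p\in\{1,2\}$, $C_1>0$ and*

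$$C_1\|X\|_F\le\|T\mathcal A(X)\|_p\le C_2\|X\|_F,\quad\forall X\in\mathcal M(k),$$

*then $C_2/C_1\ge c\sqrt{n/k}$.*

*Proof:* Put $\gamma:=\rho/6$ and $t:=\lfloor n/(3k)\rfloor$. By [17], there is an absolute constant $c_0>0$ such that a random $2t\times t$ sign matrix $\Gamma$ satisfies

$$\frac1{2t}\|\Gamma\xi\|_1\ge c_0\|\xi\|_2,\quad\forall\xi\in\mathbb R^t, \tag{10}$$

with probability tending to one as $t\to\infty$. By Hoeffding's inequality, we may also require all inner products of distinct rows to be at most $\gamma t$ in absolute value. Take $C$ large enough that such a $\Gamma$ exists and $t\ge\gamma^{-2}$.

For $\lambda\in\mathbb R^{2t}$, let $x:=(\lambda,-\gamma\Gamma^\top\lambda)$. Its last $t$ entries are bounded by $\gamma\|\lambda\|_1$. Expanding $(\Gamma\Gamma^\top\lambda)_j$ gives

$$|\lambda_j|\le\gamma\|\lambda\|_1+t^{-1}\|\Gamma^\top\lambda\|_1.$$

Thus $\|x\|_\infty\le\gamma\|x\|_1$. Let $K$ be the space of matrices $\operatorname{diag}(x)\otimes I_k$, padded with zeros to size $n$. Then $\bar\theta_k\le\gamma\|\cdot\|_N$ on $K$.

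By [3] and [1, Theorem 1], there is a map $\mathcal A_0$ with $O_\rho(nk)$ measurements whose kernel satisfies the same inequality. Let $D(X)$ be the diagonal part of $X$. Define $\mathcal A(X)$ to consist of $\mathcal A_0(X-D(X))$ and the component of $D(X)$ orthogonal to $K$. The second part adds at most $n$ measurements. For $X\in\ker\mathcal A$,

$$\bar\theta_k(X)\le\gamma\big(\|X-D(X)\|_N+\|D(X)\|_N\big)\le3\gamma\|X\|_N\le\frac\rho{1+\rho}\|X\|_N.$$

The distance from any $X$ to the kernel is at most a fixed multiple of $\|\mathcal A(X)\|_2$, so the RRNSP follows.

Consider the $3t$ padded matrices $\operatorname{diag}(e_i)\otimes I_k/\sqrt k$, each of rank $k$ and unit Frobenius norm. Call their images under $T\mathcal A$, in order, $z_1,\dots,z_{2t},u_1,\dots,u_t$. Since $K\subset\ker\mathcal A$, we have $z_j=\gamma\sum_i\Gamma_{ji}u_i$.

Apply (10) in each output coordinate. Then use Minkowski's inequality if $p=1$, or the Cauchy–Schwarz inequality if $p=2$. In both cases

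$$C_2\ge\Big(\frac1{2t}\sum_j\|z_j\|_p^p\Big)^{1/p}\ge\gamma c_0\Big(\sum_i\|u_i\|_p^2\Big)^{1/2}\ge\gamma c_0\sqrt t\,C_1.\qquad∎$$

For fixed $k$, the order $\sqrt n$ is sharp. Under the RRNSP, every $X\in\mathcal M(k)$ minimizes the nuclear norm on $X+\ker\mathcal A$. Its Frobenius distance from the kernel is therefore at least $\|X\|_F/\sqrt n$. So orthogonal projection onto the row space has $C_2/C_1\le\sqrt n$ for $p=2$. Embedding $\ell_2$ into $\ell_1$ gives the same order for $p=1$.

## IV. Conclusion

We have constructed deterministic restricted isometries for low-rank tensors in which the exponent of $n$ is at most $d^{0.585}+o(1)$. They come with a robust decoder whose cost is polynomial in the number of measurements. We have also shown that both implications in [1] are strict by a polynomial factor, whatever linear processing is allowed.

The count (3) is not optimal, since random maps need only polynomially many measurements in $n$, $k$ and $d$. Whether an explicit map can match this remains open. Lowering the exponent $3/2$ in Lemma 1 to any $a>1$ would lower $\alpha$ to $\log_2a$.
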